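# A Cube-Root Law for Backlog Feedback in Multi-Hop Wireless Networks with On–Off Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wireless Transient Bound (WTB) of Champati, Al-Zubaidy and Gross bounds the probability that a message misses its deadline on an $N$-hop route. To evaluate it, the source collects the backlogs of all $N$ nodes. We determine how far this feedback can be reduced. For i.i.d. on–off links with success probability $p$, polynomially bounded backlogs and horizons of at least $2N/p$ slots, the answer is $N^{1/3}$ bits, up to logarithmic factors. We prove that $\Omega(N^{1/3})$ bits are needed merely to tell a violation probability below $1/4$ from one above $3/4$, even if no relay holds more than three packets. Conversely, we construct a hop-by-hop report of $N^{1/3}\log^{O(1)}N$ bits. It determines the violation probability of every arrival sequence at all these horizons, up to any fixed relative error and a polynomially small additive error. Both results extend to all light-tailed fading laws, including Rayleigh fading, on much longer horizons: beyond roughly $N^3$ slots for the construction, and of order $N^5$, with relay backlogs of order $N^2$, for the lower bound.

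**Index Terms.** Transient analysis; backlog information; tandem queues; communication complexity; stochastic network calculus.

## I. Introduction

A source that is about to send a time-critical message needs to know whether the route can deliver it in time. Over short horizons, the answer depends on the data already queued along the route. Champati, Al-Zubaidy and Gross [1] captured this dependence in WTB, which is a function of the entire initial backlog vector. They also observed that the vector must be carried to the source. In the scheme of [1, Sec. IV-D], every node passes on its own backlog and those of all its successors. The feedback therefore grows linearly with the route length. It is natural to ask how much of it any transient bound really needs.

Work on multi-hop delay bounds has concentrated on accuracy. The network calculus for fading channels [2], on which WTB builds, relies on the union bound. Sharper bounds for queues and tandems have been obtained through martingales [3], polynomial-exponential estimates [4] and iteration of the queue dynamics [5]. Lower bounds such as [6] concern the size of the delay. We know of no earlier bound on the amount of state information needed to predict the transient delay of a route.

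The closest results concern deterministic conservation laws. De Lellis and Golse [7] and Ancona, Glass and Nguyen [8] showed that, for uniformly convex flux, describing a solution to precision $\epsilon$ in $L^1$ takes $\Theta(1/\epsilon)$ bits. This corresponds to the fluid limit of a long route. A fluid description, however, does not determine a violation probability.

This article makes the following contributions.

- **Lower bound.** For on–off links, a source that classifies deadlines as safe or unsafe needs $\Omega(N^{1/3})$ bits (Theorem 1). This remains true for typical steady-state backlogs of mean at least two (Theorem 2).
- **Matching construction.** For on–off links and horizons of at least $2N/p$, every polynomially bounded backlog vector can be replaced by one with $N^{1/3}\log^{O(1)}N$ non-zero entries and nearly the same violation probabilities (Theorem 3). The sparse vector is computed in one pass toward the source.
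- **Other channels.** Theorems 1 and 3 have versions for every light-tailed law at polynomially longer horizons.

The exponent has an informal explanation. Each deadline is typically sensitive to a stretch of about $N^{2/3}$ nodes, and fading hides the finer detail within that stretch. A route contains $N^{1/3}$ such stretches. These are the Kardar–Parisi–Zhang scales of the underlying percolation model [9], [10].

Several of our tools are borrowed. We use the exact structure of that model [10]–[12], an identity of Rains with the proof given in [13], resampling in the manner of Corwin and Hammond [14], and Gaussian coupling as in Bodineau and Martin [15]. The lower bound ends with the usual reduction from the index problem [16], and our report is a coreset in the sense of [17]. The main new steps are a pruning rule that serves all deadlines at once and a transport argument that turns a small error in load into a small *relative* error in probability.

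Section II describes the model and the problem. Section III collects the tools. Section IV contains the main results, and Section V concludes. The technical lemmas are proved in the Appendix.

## II. Network Model

### A. Queuing Model

We use the discrete-time model of [1] with work-conserving links $n=1,\dots,N$, where $N\ge2$. Link $n$ has capacity $s_{n,u}\ge0$ in slot $u$. The capacities are i.i.d. across links and slots, and $S_n(u,t)=\sum_{u\le u'<t}s_{n,u'}$. Node $n$ starts with an integer backlog $x_n\ge0$. The cumulative arrivals $A(t)$ are deterministic and non-decreasing, with $A(0)=0$. With $D_0=A$, the departures are

$$D_n(t)=\min_{0\le u\le t}\big\{D_{n-1}(u)+x_n\mathbf 1\{u>0\}+S_n(u,t)\big\}.\tag{1}$$

For $t\ge1$ and a deadline $w\ge0$, we call $\tau=t+w$ the *horizon*. The violation probability of the virtual delay $W(t)$ is

$$P_{\mathbf x}=\mathbb P\{W(t)>w\}=\mathbb P\Big\{D_N(\tau)<A(t)+\sum_n x_n\Big\}.$$

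We consider two classes of channels.

- **On–off links.** The capacity is $1$ with probability $p\in(0,1)$ and $0$ with probability $q=1-p$. This describes fixed-rate transmission over block fading with outage probability $q$.
- **Light-tailed links.** The capacity has mean $\mu$, variance $\varsigma^2>0$ and a finite exponential moment of some positive order. The Shannon capacity under Rayleigh fading, used in [1], is an example.

Positive constants $c,C$ depend only on the channel law and may change from line to line.

### B. Problem Statement

A *report* is the bit string that node 2 sends to node 1. It depends on $x_2,\dots,x_N$, but not on $x_1$, the message or the deadline, which only node 1 knows. A bound $\Psi$ computed by node 1 is *$(\delta,\eta)$-accurate* if

$$P_{\mathbf x}\le\Psi\le(1+\delta)P_{\mathbf x}+\eta .$$

We seek the shortest report that supports such a bound.

Our lower bounds apply to a much easier task. For a single burst ($t=1$), the violation probability depends on node 1 only through its load $y=x_1+A(1)$. Denote it by $\pi(y,\tau)$. An *$(\varepsilon,\Delta)$-test* receives the report and a query $(y,\tau)$. It must

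- accept if $\pi(y,\tau-\Delta)\le\varepsilon$, and
- reject if $\pi(y,\tau)\ge1-\varepsilon$.

The report and the test may share random bits, and may err with probability $1/3$ on each query. For any $\delta>0$, however large, a $(\delta,1/4)$-accurate bound gives an $(\varepsilon,0)$-test with $\varepsilon=1/(4+4\delta)$: accept exactly when $\Psi\le1/2$.

## III. Methodology and Existing Results

### A. Equivalent Model

We number the nodes from the destination, so that *level* $i$ is node $N+1-i$. Let $z_i$ be the total backlog at levels $1,\dots,i-1$. The service of the last $i$ links is

$$L_i=\min\Big\{\sum_{u=0}^{\tau-1}s_{n_u,u}:\ N+1-i\le n_0\le\dots\le n_{\tau-1}\le N\Big\}.$$

It is non-increasing in $i$. We define $L_i$ for $i>N$ by adding fictitious upstream links. Put

$$M=\min_{1\le i\le N}(L_i+z_i),\qquad Q=A(t)+z_{N+1}.$$

**Lemma 1.** *We have $D_N(\tau)\le M$ and $\{W(t)>w\}=G\cup\{M<Q\}$. The event $G$ does not depend on $\mathbf x$ and is empty when $t=1$.*

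*Proof.* By (1), $D_N(\tau)$ is the minimum over $0\le u_0\le\dots\le u_N=\tau$ of

$$A(u_0)+\sum_{n=1}^N\big[x_n\mathbf 1\{u_{n-1}>0\}+S_n(u_{n-1},u_n)\big].$$

Let $G$ be the event that some term with $u_0\ge1$ is below $Q$. Such terms contain the whole backlog, which cancels against $Q$. For $t=1$ they are all at least $Q$.

If $u_0=0$, let $n$ be the largest index with $u_{n-1}=0$. The term is then at least $L_i+z_i$ for $i=N+1-n$. Conversely, each $L_i+z_i$ is at least some term with $u_0=0$. Hence the minimum of these terms is $M$. ∎

### B. On–Off Links

We use two published facts.

**(F1)** [11], [12, Sec. 3, Case B]. For every $n$, the vector $(L_1,\dots,L_n)$ is the edge $L_i=\lambda^i_i$ of a random array of non-negative integers $(\lambda^i_k)_{1\le k\le i\le n}$ satisfying $\lambda^{i+1}_{k+1}\le\lambda^i_k\le\lambda^{i+1}_k$. The probability of such an array depends only on its top row $\lambda^n$. (The recursion of [12] yields our $L_i$ after the slots are reversed.)

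When the other entries are fixed, the only constraints on an edge entry $L_i$ with $1<i<n$ are

$$L_{i-1}\ge L_i\ge L_{i+1},\qquad L_i\le\lambda^{i+1}_i.\tag{2}$$

**(F2)** [10, Sec. 5]. The variable $L_i$ is distributed as the smallest point of the $i$-point Krawtchouk ensemble. This is the determinantal process whose kernel projects onto the polynomials of degree less than $i$ in $L^2(\mathrm{Bin}(\tau+i-1,p))$.

For $1\le i\le p\tau$, define a center, a slope and a fluctuation scale:

$$g_i=(\sqrt{p\tau}-\sqrt{qi})^2,\qquad d_i=\sqrt{pq\tau/i}-q,\qquad \sigma_i=\sqrt\tau\,i^{-1/6}.$$

Direct calculation gives $\sigma_i\ge i^{1/3}$ and

$$c\,\sigma_i i^{-1/3}\le d_i\le\sigma_i i^{-1/3},\tag{3}$$

$$0\le g_k-g_i+(k-i)d_i=\sqrt{pq\tau/i}\,(\sqrt k-\sqrt i)^2\le\sigma_i\,(k-i)^2i^{-4/3}.\tag{4}$$

With $v=2\sqrt{pq\tau}$, we also have

$$g_i+z_i=p\tau+f_i(v),\qquad f_i(v)=z_i+qi-v\sqrt i.\tag{5}$$

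The next estimate is of a familiar type. We prove it because we need uniformity in $\tau/i$.

**Lemma 2.** *For $1\le i\le p\tau$ and $r\ge0$, each of the following events has probability at most $Ce^{-cr}$:*

*(a) $L_k<g_k-r\sigma_i$ for some $k\ge1$ with $i-i^{2/3}\le k\le i$;*

*(b) $L_i>g_i+r\sigma_i$.*

*Proof.* See Appendix A. ∎

### C. Light-Tailed Links

For a light-tailed law, put $\tilde L_i=(L_i-(\mu-\varsigma)\tau)/(2\varsigma)$. Let $L_i^\circ$ denote the service of on–off links with $p=1/2$.

**Lemma 3.** *Let $0<\delta,\eta\le1/2$ and $\Lambda=\delta^{-1}\log(N/\eta)$.*

*(a) There is a coupling in which $\max_{i\le N}|\tilde L_i-L_i^\circ|\le CN\log(N\tau/\eta)$ with probability at least $1-2\eta$.*

*(b) If $\tau\ge CN^3\Lambda^4$, then for all $J\subseteq\{1,\dots,N\}$ and all real $h_i$,*

$$\mathbb P\{\exists i\in J:\tilde L_i<h_i\}\le(1+\delta)\,\mathbb P\{\exists i\in J:L^\circ_i<h_i\}+4\eta .$$

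*The same holds with $\tilde L$ and $L^\circ$ exchanged.*

*Proof.* See Appendix B. ∎

## IV. Feedback Analysis

### A. Lower Bounds

We first show that a suitable horizon reads off the cumulative backlog at a chosen level. Consider on–off links. Let $\bar x\ge2$ and write $z_i=\bar x(i-1)+e_i$ for $i\le N$. For $N/2\le j\le N$, define

$$\tau_j=\big\lceil(\bar x+q)^2j/(pq)\big\rceil,\qquad B_j=g_j+\bar x(j-1),$$

where $g_j$ is evaluated at $\tau=\tau_j$. Then $g_j\ge\bar x^2j/q\ge2\bar xj$, and

$$2N/p\le\tau_j\le C\bar x^2N,\qquad B_j\ge\bar x(N-1)+N.\tag{6}$$

**Lemma 4.** *Suppose that $e_i-e_j\ge-\Gamma-\bar x(i-j)^2/(8N)$ for all $i\le N$, where $\Gamma\ge0$. Then at horizon $\tau_j$, for $0\le r\le\sqrt N$,*

$$\mathbb P\big\{|M-B_j-e_j|>\Gamma+r\bar xN^{1/3}\big\}\le Ce^{-cr}.$$

*Proof.* We may assume $r\ge2$ and $N\ge4$. Note that $B_j+e_j=g_j+z_j$, and that $\sigma_i\le C\bar xN^{1/3}$ for $i\ge N/4$. Since $M\le L_j+z_j$, Lemma 2(b) bounds the upper deviation.

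Put $\kappa=\bar x+q$. By (5),

$$f_i(v)-f_j(v)=\kappa(\sqrt i-\sqrt j)^2-(v-2\kappa\sqrt j)(\sqrt i-\sqrt j)+e_i-e_j .$$

Here $0\le v-2\kappa\sqrt j\le\tau_j^{-1/2}$ and $(\sqrt i-\sqrt j)^2\ge(i-j)^2/(4N)$. The right side is therefore at least $\bar x(i-j)^2/(8N)-\Gamma-1$. So a lower deviation requires a level $i$ with

$$L_i-g_i<-\bar x\big[(i-j)^2/(8N)+(r-1)N^{1/3}\big].$$

Split $[N/4,N]$ into intervals of $\lfloor(N/4)^{2/3}\rfloor$ levels. By Lemma 2(a), an interval separated from $j$ by $a$ others contains such a level with probability at most $Ce^{-c(a^2+r)}$. These probabilities sum to at most $Ce^{-cr}$.

For $i<N/4$, the required deviation is at least $\bar xN/128$, while $\sigma_i\le C\bar x\sqrt N$. These levels contribute at most $CNe^{-c\sqrt N}$, which suffices because $r\le\sqrt N$. ∎

**Theorem 1.** *Let $N\ge C$ and $e^{-N^{1/3}}\le\varepsilon\le1/4$.*

*(a) For on–off links and integer $0\le\Delta\le cN$, every $(\varepsilon,\Delta)$-test needs a report of at least*

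$$c\,\sqrt{\frac{N}{\Delta+N^{1/3}\log(1/\varepsilon)}}$$

*bits. This holds even if $x_2,\dots,x_N\in\{1,2,3\}$ and all queries have $2N/p\le\tau\le CN$.*

*(b) For light-tailed links, every $(\varepsilon,0)$-test that handles all $x_2,\dots,x_N\le CN^2$ and all horizons $N^5\le\tau\le CN^5$ needs at least $cN^{1/3}/\sqrt{\log(1/\varepsilon)}$ bits.*

*Proof.* (a) Take $\bar x=2$. For a large constant $C_0$, set

$$m=\Big\lceil C_0\sqrt{N\big(\Delta+N^{1/3}\log(1/\varepsilon)\big)}\Big\rceil,\qquad H=\frac{\bar xm^2}{16N},\qquad k=\Big\lfloor\frac N{8m}\Big\rfloor .$$

The hypotheses ensure $m\le N/8$. Let $j_a=\lceil N/2\rceil+(2a-1)m$ for $a=1,\dots,k$. We encode $\omega\in\{0,1\}^k$ in the backlogs by

$$e_i=\Big\lfloor H\sum_{a=1}^k\omega_a\big(1-|i-j_a|/m\big)^+\Big\rfloor .$$

Since $H/m\le\bar x/128$, every relay holds one, two or three packets. Also $e_1=e_N=0$, so $z_N$ does not depend on $\omega$.

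We have $|e_i-e_j|\le1+H|i-j|/m$, and $\max_u\{Hu/m-\bar xu^2/(8N)\}=H/8$. Thus Lemma 4 applies at each $j_a$ with $\Gamma=1+H/8$. Take $r=C\log(1/\varepsilon)$. If $C_0$ is large, then $H\ge\max(20,4\Delta)$, and at horizon $\tau_{j_a}$

$$\mathbb P\big\{|M-B_{j_a}-\omega_aH|>H/5\big\}\le\varepsilon/2.\tag{7}$$

Consider the query with this horizon and load $y=Q-z_N$, where $Q=\lceil B_{j_a}+H/2\rceil$. The load is positive by (6), and the query does not depend on $\omega$.

If $\omega_a=0$, then $M<Q$ with probability at least $1-\varepsilon$, and the test must reject. If $\omega_a=1$, then $M\ge Q+H/4\ge Q+\Delta$ with probability at least $1-\varepsilon$. Capacities are at most one, so shortening the horizon by $\Delta$ lowers $M$ by at most $\Delta$. The test must therefore accept.

Each $\omega_a$ can thus be recovered with error probability at most $1/3$. For uniform $\omega$, Fano's inequality and independence of the bits show that the report has at least $k(1-h_2(1/3))$ bits, where $h_2$ is the binary entropy.

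(b) Use the same construction with $p=1/2$, $\bar x=N^2$ and $\Delta=0$, and call its profile $z^\circ$. Give the actual route the profile $z_i=\lfloor2\varsigma z_i^\circ\rfloor$. Its backlogs and the horizons $\tau_{j_a}$ lie in the stated ranges.

Now $H\ge cN^{7/3}\log(1/\varepsilon)$. The coupling error of Lemma 3(a) with $\eta=\varepsilon/4$, together with the rounding, is therefore below $H/20$. By (7), the variable $(M-(\mu-\varsigma)\tau)/(2\varsigma)$ lies within $H/4$ of $B_{j_a}+\omega_aH$ with probability at least $1-\varepsilon$. Hence the query with

$$Q=\big\lceil(\mu-\varsigma)\tau+2\varsigma(B_{j_a}+H/2)\big\rceil$$

reveals $\omega_a$. Its load is positive, because $Q\ge\mu\tau-2\varsigma\sqrt{\tau N}\ge cN^5$ and $z_N\le CN^3$. We conclude as in (a). ∎

Part (a) also measures the cost of a short report. Suppose the source quotes a deadline that is violated with probability at most $\varepsilon$ and exceeds the best such deadline by at most $\Delta$. Comparing queries with the quote gives an $(\varepsilon,\Delta)$-test. With $1\le b\le cN^{1/3}/\sqrt{\log(1/\varepsilon)}$ bits, some quote is therefore too long by $\Omega(N/b^2)$ slots.

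The obstruction also occurs for typical backlogs.

**Theorem 2.** *Consider on–off links. Let $x_2,\dots,x_N$ be i.i.d. with a fixed law of mean $\bar x\ge2$ and finite positive variance. Then the report of every deterministic $(1/4,0)$-test has entropy $\Omega(N^{1/3})$.*

This covers a route in steady state under sufficiently heavy Bernoulli traffic, whose backlogs are i.i.d. geometric [18].

*Proof.* Here $(e_i)$ is a centered random walk, and constants may depend on the backlog law. Fix $j\in[N/2,N]$ and let $\Gamma=K_0N^{1/3}$. Apply Kolmogorov's inequality on the dyadic ranges of $|i-j|/N^{2/3}$. It shows that the hypothesis of Lemma 4 fails with probability at most

$$C\sum_{a\ge0}\frac{2^a}{(K_0+4^a)^2},$$

which tends to zero as $K_0\to\infty$. For large $K_0$ and $N$, with probability at least $0.995$, the hypothesis holds and $\max_i|e_i|\le N/4$.

For such backlogs, put $y_j=B_j+e_j-z_N$. By (6), $y_j\ge N/2$. By Lemma 4 there is a constant $K_1$ such that, at horizon $\tau_j$, the test accepts all loads up to $y_j-K_1N^{1/3}$ and rejects all loads above $y_j+K_1N^{1/3}$. The largest accepted integer load therefore determines $e_j-z_N$ to within $K_1N^{1/3}+1$.

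Now take $\Theta(N^{1/3})$ levels in $[N/2,N]$, spaced $\lceil K_2N^{2/3}\rceil$ apart. The report determines each increment of $e$ between consecutive chosen levels to within $3K_1N^{1/3}$, with probability at least $0.99$. By the central limit theorem, for large $K_2$ it determines the sign of each increment with probability at least $0.98$. These signs are independent and asymptotically unbiased. Fano's inequality completes the proof. ∎

### B. Sparse Transient Bound

**Theorem 3.** *Let $0<\delta,\eta\le1/2$, $X\ge1$ and $x_2,\dots,x_N\le X$. Put*

$$\Lambda=\delta^{-1}\log(N/\eta),\qquad K=CN^{1/3}\Lambda^5\log(X+2).$$

*There is a deterministic scheme in which each relay sends one message of $O(K\log(NX))$ bits to its predecessor. Node 1 then knows a vector $\hat{\mathbf x}$ with at most $K$ non-zero entries such that*

$$P_{\hat{\mathbf x}}\le P_{\mathbf x}\le(1+\delta)P_{\hat{\mathbf x}}+\eta\tag{8}$$

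*for every arrival sequence and all $t,w$ with*

*(a) $\tau\ge2N/p$, for on–off links;*

*(b) $\tau\ge CN^3\Lambda^4$, for light-tailed links.*

*In particular, $\Psi=(1+\delta)P_{\hat{\mathbf x}}+\eta$ is $(\delta,\eta)$-accurate at these horizons.*

We first describe the scheme for on–off links. Choose a large constant $C_1$, then a large constant $C_2$, and set

$$\ell=C_1\log(N/\eta),\qquad R=C_2\ell/\delta,\qquad\nu_0=\lceil R^6\rceil .$$

Divide the levels from $\nu_0$ to $N$ into *classes* $[\nu,2\nu)$, for $\nu=\nu_0,2\nu_0,4\nu_0,\dots$. Divide class $\nu$ into consecutive *cells* of $l_\nu=\lfloor\nu^{2/3}/R^3\rfloor$ levels, the last possibly shorter.

Class $\nu$ uses the grid $v_\rho=2\sqrt{2qN}\,(1+\nu^{-1/3})^\rho$ for $0\le\rho\le\rho_\nu$. Here $\rho_\nu$ is the first index with $v_\rho\ge2\sqrt N(X+1)$. We write $\sigma_\nu(v)=v\nu^{-1/6}/(2\sqrt{pq})$ for $\sigma_\nu$ as a function of $v$.

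**Pruning rule.** Given a set $I$ of levels and their values $z_i$, keep $i\in I$ if $i<\nu_0$ or if $i$ is the largest member of $I$ in its cell. Also keep $i$ if both of the following hold for some $\rho<\rho_\nu$:

- **(P1)** Among the members of $I$ in its cell, $i$ is the largest minimizer of $f_i(v_\rho)$.
- **(P2)** For some $v\in[v_\rho,v_{\rho+1}]$, we have $f_i(v)\le f_k(v)+3\ell\sigma_\nu(v)$ for all $k\in I$ in its class.

**Relaying.** Let $J_0=\emptyset$. The node at level $i$ prunes $J_{i-1}\cup\{i\}$ to obtain $J_i$. It forwards $z_{i+1}$ and the pairs $(k,z_k)$ for $k\in J_i$. Node 1 obtains $J=J_N$, which contains $1$ and $N$.

A level that is kept in $I$ is also kept in every subset of $I$ that contains it. Hence $J$ contains every level that survives the pruning of $\{1,\dots,N\}$.

The vector $\hat{\mathbf x}$ moves each backlog downstream to the nearest level in $J$. Formally, $\hat z_{N+1}=z_{N+1}$ and $\hat z_i=z_{i^+}$, where $i^+=\min\{k\in J:k\ge i\}$.

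The analysis uses two lemmas. Fix $\tau\ge2N/p$ and define

$$\Omega=\{|L_i-g_i|\le\ell\sigma_i\text{ for all }i\le2N\}.$$

By Lemma 2, $\mathbb P(\Omega^c)\le\eta/2$. Let $\zeta_i=\lfloor\sigma_i/R\rfloor$ for $i\ge\nu_0$, and $\zeta_i=0$ otherwise. In the first case $\sigma_i\ge R^2$, so $\zeta_i\ge\sigma_i/(2R)$.

The first lemma says that nearby levels fluctuate together.

**Lemma 5.** *There is an event $\Omega'\subseteq\Omega$ of probability at least $1-\eta$ on which*

$$L_k-g_k\le L_j-g_j+\sigma_j/(8R)$$

*whenever $\nu_0\le j\le N$ and $|k-j|\le j^{2/3}/R^3$.*

The second says that raising all thresholds slightly changes a violation probability by a factor close to one, however many levels are involved.

**Lemma 6.** *For every non-empty $J\subseteq\{1,\dots,N\}$ and all real $h_i$,*

$$\mathbb P\big(\Omega\cap\{\exists i\in J:L_i<h_i+\zeta_i\}\big)\le(1+\delta)\,\mathbb P\{\exists i\in J:L_i<h_i\}.$$

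They are proved in Appendices C and D.

*Proof of (8).* (a) Put $M_J=\min_{i\in J}(L_i+z_i)$. Since $L_i$ is non-increasing, $M_J$ is the value of $M$ for $\hat{\mathbf x}$. The two vectors have the same $Q$ and the same event $G$. As $M\le M_J$, Lemma 1 gives

$$0\le P_{\mathbf x}-P_{\hat{\mathbf x}}\le\mathbb P\{M<Q\}-\mathbb P\{M_J<Q\}.$$

Since $\mathbb P\{M_J<Q\}\le P_{\hat{\mathbf x}}$, it suffices to prove

$$\mathbb P\{M<Q\}\le(1+\delta)\,\mathbb P\{M_J<Q\}+\eta.\tag{9}$$

Suppose that $\Omega'$ holds and $M<Q$, and let $j$ attain $M$. We claim that some $k\in J$ satisfies $L_k+z_k<Q+\zeta_k$. If $j<\nu_0$, take $k=j$. Otherwise let $\nu$ be the class of $j$, and let $v=2\sqrt{pq\tau}\ge v_0$. By (5) and the definition of $\Omega$,

$$f_j(v)\le f_i(v)+2\ell\sigma_\nu\quad\text{for all $i$ in the class}.\tag{10}$$

If $v\ge v_{\rho_\nu}$, let $k\in J$ be the largest level in the cell of $j$. Then

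$$f_k(v)-f_j(v)\le(k-j)\big(X+q-v/(2\sqrt N)\big)\le0 .$$

Otherwise $v\in[v_\rho,v_{\rho+1}]$ for some $\rho<\rho_\nu$. Let $k$ be the largest minimizer of $f_k(v_\rho)$ in the cell of $j$. Then

$$f_k(v)-f_j(v)\le(v-v_\rho)\,|\sqrt k-\sqrt j|\le\frac{v\,\nu^{-1/3}\,l_\nu}{2\sqrt\nu}\le\frac{\sigma_\nu}{R^3}.$$

With (10), this shows that $k$ satisfies (P1) and (P2) for $I=\{1,\dots,N\}$. So $k\in J$.

In both cases, Lemma 5 yields

$$L_k+z_k\le L_j+z_j+\frac{\sigma_\nu}{R^3}+\frac{\sigma_\nu}{8R}<Q+\frac{\sigma_\nu}{4R}\le Q+\zeta_k .$$

This proves the claim. Lemma 6 with $h_i=Q-z_i$ now gives (9).

(b) The proof of (9) did not use integrality of $z$. Run the scheme with $p=1/2$ on the profile $z/(2\varsigma)$, with backlog limit $\max\{1,X/(2\varsigma)\}$. Apply Lemma 3(b), then (9), then Lemma 3(b) in reverse. This gives

$$\mathbb P\{M<Q\}\le(1+\delta)^3\,\mathbb P\{M_J<Q\}+C\eta .$$

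Replacing $\delta$ and $\eta$ by constant fractions of themselves gives (9), and hence (8). ∎

### C. Complexity Analysis

To complete the proof of Theorem 3, we bound the size of the messages.

**Lemma 7.** *The pruning rule keeps at most $K$ levels of any set $I$.*

*Proof.* Class $\nu$ has at most $C\nu^{1/3}R^3$ cells, and $\rho_\nu\le C\nu^{1/3}\log(X+2)$. Number its cells in increasing order. Call $(a,\rho)$ *active* if a level in cell $a$ satisfies (P1) and (P2) for $\rho$. By (P1), each active pair keeps exactly one level.

Suppose that $(a+b,\rho)$ and $(a,\rho+b)$ are both active, with $b\ge2$. Let $(i,v)$ and $(i',v')$ be their witnesses in (P2). Compare $i$ with $i'$ at $v$, compare $i'$ with $i$ at $v'$, and add the two inequalities. The backlogs cancel, leaving

$$(v'-v)(\sqrt i-\sqrt{i'})\le6\ell\sigma_\nu(v').$$

Hence $(1-v/v')(i-i')\le C\ell\nu^{1/3}$. On the other hand,

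$$i-i'\ge(b-1)l_\nu,\qquad 1-v/v'\ge\tfrac12\min\{1,(b-1)\nu^{-1/3}\}.$$

It follows that $(b-1)\min\{\nu^{1/3},b-1\}\le C\ell R^3\le CR^4$. Since $\nu^{1/3}\ge R^2$, we get $b\le CR^2$.

So each value of $a+\rho$ is shared by at most $CR^2$ active pairs. The class therefore keeps at most $C\nu^{1/3}R^2(R^3+\log(X+2))$ levels, including the largest member of each cell. The sum over classes is geometric. Finally, the levels below $\nu_0$ number at most $\min(N,R^6)\le N^{1/3}R^4$. ∎

Each pair $(k,z_k)$ takes $O(\log(NX))$ bits, so Theorem 3 follows. Combining it with Theorem 1(a) gives the cube-root law.

**Corollary 1.** *Fix $p$, $\delta\in(0,1/2]$ and $\gamma\ge1$. Consider on–off links, relay backlogs of at most $N^\gamma$, and all horizons $\tau\ge2N/p$. The shortest report that supports a $(\delta,N^{-\gamma})$-accurate bound has $\Omega(N^{1/3})$ and $O(N^{1/3}\log^7N)$ bits.*

### D. Delayed Backlog Information

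A report needs time to reach the source. As in [1, Sec. IV-D], one can start the clock when the backlogs were measured and include the intervening arrivals in $A$. Theorem 3 holds for every arrival sequence, so it applies unchanged, with the horizon counted from the measurement. In the sense of (8), the sparse report is then as informative as the full backlog vector of the same age.

## V. Conclusions

For on–off links, polynomially bounded backlogs and horizons of at least $2N/p$, the $N$ backlog values collected for WTB can be reduced to $N^{1/3}\log^{O(1)}N$ bits, and these bits support a nearly exact bound. No method can lower the exponent, even if it only has to separate safe deadlines from unsafe ones.

The results are asymptotic. With our constants and logarithms, a saving is guaranteed only on extremely long routes. They also concern information rather than computation: unlike WTB, the sparse bound is not in closed form. For general fading laws we have proved the cube-root law only at polynomially long horizons. Whether it holds for them at horizons proportional to $N$ remains open.

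## Appendix

### A. Proof of Lemma 2

(a) We adapt the change of measure in [13, Prop. 2.1]. For $\beta>0$, put

$$V(\beta)=q+pe^{-\beta},\qquad u(\beta)=pe^{-\beta}/V(\beta),\qquad d(\beta)=1/(e^\beta-1).$$

Feed the last $i$ links with i.i.d. Bernoulli$(u(\alpha))$ arrivals. Give their levels independent backlogs $X_1,\dots,X_i$ with $\mathbb P\{X_k=n\}=(1-e^{-\beta})e^{-\beta n}$. Their mean is $d(\beta)$.

If $\alpha=\beta$, the discrete-time Burke theorem [18] says that the queues are stationary and the departures are again i.i.d. Bernoulli$(u(\alpha))$. Now let $\theta=\beta-\alpha>0$ and $Z=D_N(\tau)-\sum_kX_k$. The factor $e^{\theta\sum_k X_k}$ changes the backlog parameter from $\beta$ to $\alpha$. Hence

$$\mathbb E e^{-\theta Z}=\Big(\frac{1-e^{-\beta}}{1-e^{-\alpha}}\Big)^i\Big(\frac{V(\beta)}{V(\alpha)}\Big)^\tau=\exp\Big(-\int_\alpha^\beta[\tau u(\gamma)-i\,d(\gamma)]\,\mathrm d\gamma\Big).$$

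Since $u=pd/(q+d)$, the integrand equals

$$g_i-i\,\frac{(d(\gamma)-d_i)^2}{q+d(\gamma)}.$$

Choose $\alpha$ with $d(\alpha)=d_i$, and let $\theta=c_0/\sigma_i$ with $c_0$ small. From $d'=-d(1+d)$ and (3),

$$0\le d_i-d(\gamma)\le\tfrac12d_i\,i^{-1/3}\qquad(\alpha\le\gamma\le\beta).$$

The integrand is thus at least $g_i-C\sigma_i$, and $\mathbb Ee^{-\theta(Z-g_i)}\le C$.

By Lemma 1, $Z\le L_k-(X_k+\dots+X_i)$ for each $k\le i$. Condition on the capacities $s$. For $i-k\le i^{2/3}$, (3) and (4) give

$$\mathbb E[Z\mid s]-g_i\le L_k-(i-k)d(\beta)-g_i\le L_k-g_k+C\sigma_i .$$

Jensen's inequality now gives $\mathbb E\exp(-\theta\min_k(L_k-g_k))\le C$, with the minimum taken over these $k$. Markov's inequality proves (a).

(b) Let $T=\tau+i-1$. With suitable signs, the orthonormal Krawtchouk polynomials $\varphi_n(h)$ satisfy

$$h\varphi_n=-a_{n+1}\varphi_{n+1}+b_n\varphi_n-a_n\varphi_{n-1},$$

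where $a_n=\sqrt{pq\,n(T-n+1)}$ and $b_n=p(T-n)+qn$. Put $a=\sqrt{pq\,i\tau}$. For $0\le e\le i/2$,

$$a_{i-e}=a+O(e\sqrt{\tau/i}),\qquad b_{i-e}-g_i=2a+O(1+e).$$

Let $k=\lceil i^{1/3}\rceil+1$, and let $\rho\le i/(2k)$ be a positive integer. Define

$$\psi_l=\sum_{e=(l-1)k}^{lk}\sin^2(\pi e/k)\,\varphi_{i-e},\qquad l=1,\dots,\rho .$$

The end coefficients vanish, so these polynomials are orthogonal and have degree less than $i$. Also $\|\psi_l\|^2\ge ck$. The coefficient sequences, extended by zero, have second differences $O(k^{-2})$. The recurrence therefore gives

$$\|(h-g_i)\psi_l\|\le C\big(a/k^2+\rho k\sqrt{\tau/i}\big)\|\psi_l\|\le C'\rho\,\sigma_i\|\psi_l\| .$$

By Chebyshev's inequality, at least $3/4$ of the squared norm of each $\psi_l$ lies on the set $\{h\le g_i+2C'\rho\sigma_i\}$. The restriction $\mathcal K$ of the kernel in (F2) to this set thus has trace at least $3\rho/4$. Its eigenvalues lie in $[0,1]$, so

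$$\mathbb P\{L_i>g_i+2C'\rho\sigma_i\}=\det(I-\mathcal K)\le e^{-3\rho/4}.$$

This proves (b) for $r\le ci^{2/3}$. By monotonicity it extends, with other constants, to $r\le2i^{2/3}$.

For larger $r$, we have $g_i+r\sigma_i\ge p\tau+r\sigma_i/2$. Since $L_i\le L_1\sim\mathrm{Bin}(\tau,p)$, Hoeffding's inequality [19] bounds the probability by $\exp(-r^2i^{-1/3}/2)\le e^{-r}$. ∎

### B. Proof of Lemma 3

Every path in the definition of $L_i$ has $\tau$ terms. So $\tilde L_i$ is the service for the capacities $(s-\mu+\varsigma)/(2\varsigma)$, which have mean $1/2$ and variance $1/4$. Let $L^{\rm g}_i$ be the same minimum for Gaussian variables with these moments.

By [20], a random walk whose steps have a finite moment generating function near zero can be coupled with the Gaussian walk of the same mean and variance. In this coupling, their maximal distance over $\tau$ steps exceeds $C\log\tau+y$ with probability at most $Ce^{-cy}$. Apply this to each link. A path sum consists of at most $N$ increments of these walks, so with probability at least $1-\eta$,

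$$\max_{i\le N}|\tilde L_i-L_i^{\rm g}|\le\xi:=CN\log(N\tau/\eta).$$

The same holds for $L^\circ$. Joining the two couplings proves (a).

For (b), let $F(y)=\mathbb P\{\exists i\in J:L_i^{\rm g}<h_i+y\}$. Lowering all $N\tau$ Gaussian variables by $2\xi/\tau$ lowers every $L^{\rm g}_i$ by exactly $2\xi$. Under the shifted law, the log-likelihood ratio is normal with mean $a^2/2$ and variance $a^2$, where $a=4\xi\sqrt{N/\tau}$. Therefore

$$F(\xi)\le\exp\big(a^2/2+a\sqrt{2\log(1/\eta)}\big)F(-\xi)+\eta .$$

If $\tau\ge C_3N^3\Lambda^4$, then $a\le C\log C_3/(\sqrt{C_3}\,\Lambda)$. For large $C_3$, the exponential factor is at most $1+\delta$. Both probabilities in (b) lie between $F(-\xi)-\eta$ and $F(\xi)+\eta$, and the claim follows. ∎

### C. Proof of Lemma 5

We use (F1) with $2N$ rows. Fix $\nu_0\le j\le N$, and put

$$m=\lfloor j^{2/3}\rfloor,\qquad U=L_{j-m}-L_j,\qquad U'=L_j-L_{j+m}.$$

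By (3) and (4), on $\Omega$ we have

$$|U-md_j|,\ |U'-md_j|\le4\ell\sigma_j,\qquad md_j\ge cj^{1/3}\sigma_j\ge10\ell\sigma_j.\tag{11}$$

The last inequality uses $j^{1/3}\ge R^2$ and the choice of $C_2$.

We need one estimate on compositions. Let $\Sigma_a$ be the sum of the first $a<m$ parts of a uniformly random composition of an integer $Y$ into $m$ non-negative parts. Then

$$\mathbb P\big\{|\Sigma_a-aY/m|>C(1+Y/m)(\sqrt{a\ell}+\ell)\big\}\le2e^{-\ell}.\tag{12}$$

To see this, place $m-1$ separators uniformly among $Y+m-1$ positions. The $a$-th separator is at position $\Sigma_a+a$. The number of separators in an initial segment is hypergeometric, so it obeys the binomial Chernoff bounds [19]. Applying these to the segments with expected counts $a\pm C(\sqrt{a\ell}+\ell)$ gives (12).

Let $k=j+a$ with $1\le a\le j^{2/3}/R^3$. Condition on all entries of the array except $L_{j+1},\dots,L_{j+m-1}$. By (2), these are uniform among the non-increasing sequences with the given endpoints that lie below certain ceilings.

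The sequences without ceilings form a distributive lattice, and the ceilings define a decreasing subset of it. By the FKG inequality [21], removing the ceilings can only make $L_k$ stochastically larger. Without them, the decrements form a uniform composition of $U'$. So with probability at least $1-2e^{-\ell}$,

$$L_k-L_j\le-aU'/m+C(1+U'/m)(\sqrt{a\ell}+\ell).$$

For $k=j-a$, the same argument on $[j-m,j]$ gives

$$L_k-L_j\le aU/m+C(1+U/m)(\sqrt{a\ell}+\ell).$$

Let $\Omega'$ be the part of $\Omega$ on which these inequalities hold for all pairs $(j,k)$. For large $C_1$, its complement has probability at most $\eta/2+4N^2e^{-\ell}\le\eta$. On $\Omega'$, (3) and (11) give

$$L_k-L_j\le-(k-j)d_j+C\sigma_j\big(\ell R^{-3}+\ell^{1/2}R^{-3/2}+\ell R^{-2}\big).$$

The first term is at most $g_k-g_j$ by (4). Since $\ell/R\le1/C_2$, the second is at most $\sigma_j/(8R)$ for large $C_2$. ∎

### D. Proof of Lemma 6

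Let $i^*$ be the smallest minimizer of $L_i-h_i-\zeta_i$ over $J$. For $j\in J$, define

$$E_j=\Omega\cap\{i^*=j,\ L_j<h_j+\zeta_j\},\qquad E_j'=\{i^*=j,\ L_j<h_j\}.$$

The events $E_j$ partition the event on the left side of the lemma. The events $E'_j$ are disjoint subsets of the event on the right side. It suffices to show that $\mathbb P(E_j)\le(1+\delta)\mathbb P(E'_j)$.

This is immediate if $\zeta_j=0$. Otherwise put $\zeta=\zeta_j$, and define $m,U,U'$ as in Appendix C. The decrements of $L$ on $[j-m,j]$ and on $[j,j+m]$ are compositions of $U$ and $U'$ into $m$ parts. We transform an array in $E_j$ at random by performing each of the following steps $\zeta$ times.

- In the first composition, with current parts $c_l$ and total $Y$, add one to part $l$ with probability $(c_l+1)/(Y+m)$.
- In the second composition, with current parts $c_l$ and total $Y$, subtract one from part $l$ with probability $c_l/Y$.

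The second step is possible because $U'\ge\zeta$ by (11).

The transformation changes only the edge entries with $|i-j|<m$. It lowers $L_j$ by exactly $\zeta$, and each of the others by an amount between $0$ and $\zeta$. The constraints (2) and the top row are preserved, so by (F1) the new array has the same probability as the old one. No entry is lowered more than $L_j$, so $i^*$ is still $j$. The new array therefore lies in $E'_j$.

It remains to bound the total transition probability into a given array. Such an array determines the original totals $U$ and $U'$. For one addition from total $Y$, the transition probabilities into any fixed composition sum to $(Y+1)/(Y+m)$. For one subtraction from total $Y$, they sum to $(Y+m-1)/Y$. The total over all starting arrays in $E_j$ is therefore at most

$$\prod_{a=1}^{\zeta}\frac{1+(m-1)/y'_a}{1+(m-1)/y_a},\qquad y_a=U+a,\quad y_a'=U'-a+1 .$$

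By (11), $|y_a-y_a'|\le C\ell\sigma_j$ and $y_a,y_a'\ge cj^{1/3}\sigma_j$. Each factor is at most

$$1+\frac{m\,|y_a-y'_a|}{y_ay_a'}\le1+\frac{C\ell}{\sigma_j}.$$

Since $\zeta\le\sigma_j/R$, the product is at most $e^{C\ell/R}\le1+\delta$ for large $C_2$.

Write $\mathcal T$ for the transition kernel of the transformation. Since it connects only arrays of equal probability,

$$\mathbb P(E_j)=\sum_{\lambda'\in E'_j}\mathbb P(\lambda')\sum_{\lambda\in E_j}\mathcal T(\lambda,\lambda')\le(1+\delta)\,\mathbb P(E_j').\qquad∎$$
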